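# A COUNTING PROOF OF COOK'S THEOREM ON FOURIER–MOTZKIN ELIMINATION

Claude

*Autonomous unpublished manuscript*

Cook proved that a totally dual integral system stays totally dual integral when a variable with all coefficients in $\{0,1,-1\}$ is removed by Fourier–Motzkin elimination. This note derives the theorem from one observation: if the variable cancels in a sum of rows, then the terms containing it can be paired off. The same argument handles arbitrary rational coefficients, provided that the pairs are replaced by all minimal cancelling sums.

*Total dual integrality, Fourier–Motzkin elimination, projection*

## 1. Introduction

Let $A$ and $b$ be rational. The system $Ax \leqslant b$ is *totally dual integral* if, whenever $w$ is integral and the program

$$\min\{yb : yA = w,\ y \geqslant 0\} \tag{D}$$

has an optimum, some integral $y$ attains it. By the work of Hoffman [6] and of Edmonds and Giles [4], such a system defines an integer polyhedron when $b$ is integral. Projections of integer polyhedra onto coordinate subspaces are again integer polyhedra, but eliminating a variable can destroy total dual integrality. Cook [1, Theorem 2.5] showed that this cannot happen if the variable has only the coefficients $0$, $1$ and $-1$. Related results concern projections of box totally dual integral polyhedra (Cook [2]) and the removal of nonnegative variables that vanish on the whole polyhedron (see Xiao [9, Lemma 2.9]).

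Cook's proof, the only earlier one known to me, compares the dual programs of the old and new systems in three steps. An optimal solution of the new program is carried to the old one by taking row and column sums. Its image is shown to be optimal by solving a real transportation problem for each feasible solution of the old program. An integral optimum is then carried back by solving an integer transportation problem.

The proof below replaces these steps by a single identity between two sets of inequalities, in which no objective function appears. The pairing that proves the identity is Cook's third step in its most elementary form, and that idea is his. The simplification is that this step suffices: the real transportation problem and the separate transfer of optimality drop out. The proof does not use the duality theorem, any result of [1], or even the fact that elimination computes a projection.

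From linear programming it needs only that the field does not matter: *for rational data, $\delta$ is the minimum of* (D) *over real $y$ iff it is the minimum over rational $y$.* This standard fact holds because basic solutions are rational and the rational points of a rational polyhedron are dense in it.

Identify an inequality with its coefficients and right-hand side, so that $x_1 \leqslant 1$ and $2x_1 \leqslant 2$ are distinct. A *sum* of a system is an inequality obtained by adding finitely many of its rows, with repetition allowed; the empty sum is $0x \leqslant 0$. A *fractional sum* is a sum divided by a positive integer. A fractional sum $wx \leqslant \delta$ is *best* if there is no fractional sum $wx \leqslant \delta'$ with $\delta' < \delta$.

The next lemma only restates the definition in these terms. Viewing total dual integrality through integer combinations of rows is familiar from Giles and Pulleyblank [5] and Schrijver [7].

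**Lemma 1.1.** *A rational system is totally dual integral iff each of its best fractional sums $wx \leqslant \delta$ with $w$ integral is a sum.*

**Proof.** Read $y_r$ as the number of copies of row $r$. Then $wx \leqslant \delta$ is a sum iff (D) has an integral feasible solution of value $\delta$. On clearing denominators, it is a fractional sum iff (D) has a rational feasible solution of value $\delta$. So it is a best fractional sum iff $\delta$ is the optimum of (D). □

## 2. Elimination

All data in this section are rational, and need not be integral. An equation may be entered as two opposite inequalities, since every integer is a difference of two nonnegative integers.

### 2.1. Eliminating a variable with coefficients 0, 1, −1

Sort the rows of the system by their coefficient of $x_0$:

$$\begin{aligned} a_i x - x_0 &\leqslant b_i, && i \in I,\\ c_j x + x_0 &\leqslant d_j, && j \in J,\\ f_k x &\leqslant g_k, && k \in K. \end{aligned} \tag{1}$$

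Any of the three index sets may be empty, and (1) need not be feasible. Fourier–Motzkin elimination of $x_0$ produces

$$\begin{aligned} (a_i + c_j)x &\leqslant b_i + d_j, && i \in I,\ j \in J,\\ f_k x &\leqslant g_k, && k \in K. \end{aligned} \tag{2}$$

**Theorem 2.1** (Cook [1]). *If* (1) *is totally dual integral, then so is* (2).

**Proof.** The sums of (2) are exactly the sums of (1) in which $x_0$ cancels. Indeed, each row of (2), and hence each sum of (2), is such a sum of (1). Conversely, if $x_0$ cancels in a sum of (1), then that sum has as many terms from $I$ as from $J$. Pair them off in any way. Each pair adds up to a row of (2), and the remaining terms are rows of (2) already.

Dividing by positive integers, the two systems also have the same fractional sums free of $x_0$. So a best fractional sum $wx \leqslant \delta$ of (2) is a best fractional sum of (1). If $w$ is integral, it is a sum of (1) by Lemma 1.1, and therefore a sum of (2). By the same lemma, (2) is totally dual integral. □

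The pairing is itself a special case of the theorem, so every proof must establish it in some form. To see this, take the system $\{u_i - x_0 \leqslant 0\ (i \in I),\ v_j + x_0 \leqslant 0\ (j \in J)\}$. It is totally dual integral because each dual variable must equal a coordinate of $w$. Let $p$ and $q$ be nonnegative integral vectors with the same total $T > 0$. The multipliers $p_iq_j/T$ show that $pu + qv \leqslant 0$ is a fractional sum of the eliminated system $\{u_i + v_j \leqslant 0\}$, and it is best since all right-hand sides are $0$. The theorem says that it is a sum. This means precisely that the multisets with multiplicities $p$ and $q$ can be paired off.

### 2.2. Eliminating variables with arbitrary coefficients

The hypothesis on $x_0$ served only to split a cancelling sum into single rows and pairs. For other coefficients, larger pieces may be needed. Cook [1] gives the totally dual integral system

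$$\{x_1 - x_3 \leqslant 0,\ \ x_2 - x_3 \leqslant 0,\ \ -x_2 + 2x_3 \leqslant 0\},$$

from which elimination of $x_3$ yields $\{2x_1 - x_2 \leqslant 0,\ x_2 \leqslant 0\}$. The three original rows add up to $x_1 \leqslant 0$. This is a best fractional sum of the new system but not a sum of it, so total dual integrality is lost. Keeping all the pieces that cannot be split further prevents such a loss.

Consider a system $Ax + Bz \leqslant b$ with $m$ rows, where $z$ is the vector of variables to be eliminated. Let

$$M = \{y \in \mathbb{Z}^m : y \geqslant 0,\ yB = 0\},$$

and let $H$ be the set of componentwise minimal nonzero members of $M$. Thus $H$ is the minimal Hilbert basis, in the sense of [7], of the usual projection cone. It is finite by Dickson's lemma [3], which states that any set of pairwise incomparable nonnegative vectors in $\mathbb{Z}^m$ is finite.

**Proposition 2.2.** *If $Ax + Bz \leqslant b$ is totally dual integral, then the system*

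$$(hA)x \leqslant hb, \qquad h \in H, \tag{3}$$

*is totally dual integral and defines the projection of $\{(x,z) : Ax + Bz \leqslant b\}$ onto the $x$ coordinates.*

**Proof.** If $y \in M$ is nonzero, then some $h \in H$ satisfies $h \leqslant y$, and $y - h \in M$. By induction on the sum of the coordinates, each member of $M$ is a sum of members of $H$. Hence the sums of (3) are exactly the sums of $Ax + Bz \leqslant b$ in which $z$ cancels. The second paragraph of the proof of Theorem 2.1 now applies, with $z$ in place of $x_0$, and shows that (3) is totally dual integral.

Farkas' lemma (see [8, Chapter 7]) states that $Bz \leqslant b - Ax$ has a solution $z$ iff $y(b - Ax) \geqslant 0$ for all $y \geqslant 0$ with $yB = 0$. By density and scaling it is enough to test $y \in M$, and hence enough to test $y \in H$. So (3) defines the projection. □

When $B$ is a single column with entries $0$, $1$ and $-1$, the set $H$ consists of the unit vectors $e_k$ for $k \in K$ and the vectors $e_i + e_j$ for $i \in I$, $j \in J$. In that case (3) is the system (2).

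## References

[1] W. Cook, "Operations that preserve total dual integrality", *Operations Research Letters* **2**, 31–35 (1983).

[2] W. Cook, "On box totally dual integral polyhedra", *Math. Programming* **34**, 48–61 (1986).

[3] L.E. Dickson, "Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors", *Amer. J. Math.* **35**, 413–422 (1913).

[4] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Ann. Discrete Math.* **1**, 185–204 (1977).

[5] F.R. Giles and W.R. Pulleyblank, "Total dual integrality and integer polyhedra", *Linear Algebra Appl.* **25**, 191–196 (1979).

[6] A.J. Hoffman, "A generalization of max flow-min cut", *Math. Programming* **6**, 352–359 (1974).

[7] A. Schrijver, "On total dual integrality", *Linear Algebra Appl.* **38**, 27–32 (1981).

[8] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

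[9] H. Xiao, "Kernels in line multigraphs and stable matchings: hereditary integrality and total dual integrality", arXiv:2612.32165 (2026).
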